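# Optimal Rates for Distributed Block-Coordinate Fixed Point Computation, and the Cost of a Coordinator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents seeks a fixed point of the average of their nonexpansive operators on a Hilbert space with $m$ blocks. In each step, an agent evaluates one block of its operator and communicates over a time-varying digraph. Li and Xie solved this problem with a coordinator that selects a common block. They asked how fast it can be solved and whether the coordinator can be removed. We show that the answer is governed by a combinatorial parameter of the network, its *width* $W$. An algorithm with no coordinator and no advance knowledge of the graphs converges strongly, with residual $O(W/(Nk))$ after $k$ steps once a polynomial transient has passed. On every fixed strongly connected digraph, no randomized algorithm improves this rate by more than an absolute factor. Under the network assumptions of Li and Xie, with fixed connectivity and weight parameters, $W/N=O(\sqrt m+m/N)$, and this is sharp. In contrast, every coordinated algorithm and every deterministic algorithm has worst-case residual $\Omega(m/k)$ on every network.

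**Keywords:** Distributed algorithms; nonexpansive operators; block-coordinate methods; time-varying digraphs; oracle complexity.

## 1. Introduction

Many problems in optimization, games and signal recovery ask for a fixed point of a nonexpansive operator [2]. For a single processor that evaluates the whole operator, the complexity is known. Halpern's iteration has residual $O(1/k)$ after $k$ evaluations [3], and this is optimal [4].

Li and Xie [1] introduced the multi-agent problem in which the operator is an average of private nonexpansive operators that need not share a fixed point. They proved weak convergence of a distributed Krasnosel'skiĭ–Mann (KM) iteration and of its block-coordinate version, D-BKM. Later work obtained linear rates under linear regularity [5], accelerated $O(1/k)$ rates on fixed undirected graphs [6], and guarantees under noise and compression [7]. These later methods evaluate whole local operators.

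D-BKM needs a coordinator that tells all agents which block to evaluate. Its removal and the speed of convergence are both posed as open problems in [1]. Uncoordinated blocks have been analyzed for common fixed points [8] and for minimization [9,10]. For strongly convex minimization with a central server, independent sampling is known to save block evaluations [11]. None of these results determines how much can be saved on a given network, where information takes time to travel.

This paper determines that saving. Its contributions are as follows.

1. We give an algorithm without a coordinator for arbitrary $Q$-strongly-connected digraph sequences. It converges strongly, and the leading term of its residual is $O(W/(Nk))$ (Theorem 1).
2. We prove matching lower bounds for all randomized algorithms on every fixed or periodic network. No logarithmic or network-dependent factor is lost. We also show that neither coordinated nor deterministic algorithms can beat the order $m/k$ (Theorem 2).
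3. We evaluate the width (Theorem 3). On all networks admitted in [1], independent sampling reduces the factor $m$ to $O(\sqrt m+m/N)$. On undirected graphs, the optimal factor is an average of local radii and involves neither the diameter nor the spectral gap.

Section 2 gives the model and Section 3 the results. Sections 4 and 5 contain applications and examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries and problem formulation

### 2.1 Preliminaries

*Notations:* Let $\mathcal H=\mathcal H_1\oplus\cdots\oplus\mathcal H_m$ be a separable real Hilbert space, and put
$$q:=\lceil m/2\rceil .$$
We write $P_l$ for the projection onto $\mathcal H_l$, $P_X$ for the projection onto a closed convex set $X$, and $[N]=\{1,\dots,N\}$. On $\mathcal H^N$ we use $\langle a,b\rangle_N=\frac1N\sum_i\langle a_i,b_i\rangle$, and we identify $x\in\mathcal H$ with $(x,\dots,x)$. The orthogonal projection $\Pi$ on $\mathcal H^N$ subtracts the mean from each entry. The letter $C$ denotes absolute constants.

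We use the following standard facts [2, Chapters 4 and 23]. If $T$ is nonexpansive, then $G=(Id-T)/2$ satisfies
$$\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2. \tag{1}$$
For $\mu>0$ and $c\in\mathcal H$, the operator $G+\mu(Id-c)$ has a unique zero $z(\mu,c)$. If $Fix(T)\neq\emptyset$, then $\|z(\mu,c)-c\|\le \operatorname{dist}(c,Fix(T))$, and $z(\mu,c)\to P_{Fix(T)}(c)$ strongly as $\mu\downarrow0$.

### 2.2 Problem formulation

Agent $i$ holds a nonexpansive operator $F_i:\mathcal H\to\mathcal H$. The problem is
$$\text{find } x\in Fix(F),\qquad F:=\frac1N\sum_{i=1}^NF_i. \tag{2}$$
We assume $Fix(F)\ne\emptyset$. The agents share an initial point $x_0$, and $R:=\operatorname{dist}(x_0,Fix(F))$. Put $G_i=(Id-F_i)/2$ and $G=\frac1N\sum_iG_i$.

In step $k=1,2,\dots$, each agent $i$ chooses a point $x$ and a block $l$ and obtains $P_lF_i(x)$. It then sends messages along the edges of a digraph $\mathcal G_k=([N],\mathcal E_k)$. Operators are accessed only through these queries. Message size and local arithmetic are not charged. The graph sequence does not depend on the agents' random choices.

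**Assumption 1.** Any $Q$ consecutive graphs have a strongly connected union.

The next assumption is also made in [1]. We need it only for Theorem 3(i).

**Assumption 2.** For each $k$ there is a doubly stochastic matrix $(a_{ij,k})$ such that, for $i\ne j$, $a_{ij,k}\ge\underline a$ if $(j,i)\in\mathcal E_k$ and $a_{ij,k}=0$ otherwise. Here $\underline a\in(0,1)$ is fixed.

A *slot* is a pair $u=(i,k)$, and $i(u)=i$ is its owner. Let $\prec$ be the smallest transitive relation with $(i,k)\prec(j,k+1)$ whenever $i=j$ or $(i,j)\in\mathcal E_k$. Thus $u\prec v$ means that the answer obtained in $u$ can be used in $v$. Assumption 1 gives
$$(i,k)\prec(j,k')\quad\text{whenever } k'\ge k+NQ. \tag{3}$$

**Definition 1.** A set $Z$ of slots is *thin* if each member of $Z$ has fewer than $q$ predecessors in $Z$. The *width* $W$ is the largest size of a thin set.

Informally, $W$ is the amount of work that can be spent on one operator evaluation while no participant has yet seen half of the blocks. Clearly $\max\{N,q\}\le W\le qN$.

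## 3. Main results

### 3.1 The D-QKM iteration

The *distributed quorum KM* (D-QKM) iteration lets each part of the network advance at its own pace. The agents have labels and a common clock, and they know $N$, $m$ and an integer $n\ge m+NQ$. They need not know the graphs, $W$ or $R$. Set
$$\beta=\frac{Nn(n+1)}8,\qquad \mu_0=\frac1{100m\beta^3},\qquad \kappa=\frac{\beta\mu_0}2 .$$
The common state is a pair $(x,h)\in\mathcal H\times\mathcal H^N$ with $\sum_ih_i=0$. Given $\mu\in(0,\mu_0]$ and $c\in\mathcal H$, write $B_i=G_i+\mu(Id-c)$. All random draws are private and independent.

**Levels.** Let $I$ be a *window* of consecutive steps, and let $d_1,\dots,d_N\ge0$ be *prices*. Consider only the slots in $I$, and add a node $\infty$ that succeeds all of them. Define recursively
$$L(v)=q\text{-th largest entry of }(\sigma(u))_{u\prec v},\qquad \sigma(u)=L(u)+d_{i(u)}, \tag{4}$$
with $L(v)=0$ if $v$ has fewer than $q$ predecessors. Let $H_d(I)=\max_u\sigma(u)$.

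**A sweep** has prices $d_i>0$ and stepsizes $\gamma_i\in[0,1/8]$. Its window consists of the next $n$ steps. Each slot creates a packet, and agents forward all packets of the current sweep. In slot $v$, its owner $i$ does the following.

- **S1.** Compute $L(v)$ and $\sigma(v)$. Draw a *key* $\theta_v$ uniformly from $(L(v),\sigma(v))$.
- **S2.** Start from $y=x$. Take the slots $u\prec v$ with $\theta_u\le L(v)$ in increasing order of key, and for each one replace $y$ by $(1-\frac1m)y+\frac1my_u$. Call the result $x_v$.
- **S3.** Draw $l_v$ uniformly from $[m]$ and use one query to form
$$y_v=x_v-\gamma_i\,mP_{l_v}g_v,\qquad g_v:=B_i(x_v)-h_i .$$

The packet of $v$ contains $v,\sigma(v),\theta_v,y_v$ and the list of slots used in S2. After $n$ more steps of forwarding, everyone has all packets by (3). Each agent then performs S2 for $v=\infty$ and sets $x\leftarrow x_\infty$.

Rule S2 produces a convex combination $x_v=p_{v0}x+\sum_{u\prec v}p_{vu}y_u$. Regard the coefficients as transition probabilities of a Markov chain absorbed at $0$. The *weight* $w_u$ is the probability that the chain started at $\infty$ visits $u$. Every agent can compute the weights at the end of the sweep.

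**An epoch** gives all agents the same total influence and then updates $h$.

- **E1.** Set the *loads* $\lambda_i=0$. While $\min_i\lambda_i<n^2$, run a sweep with $d_i=e^{-\lambda_i/n}$, taking $\gamma_i=1/8$ if $\lambda_i<n^2$ and $\gamma_i=0$ otherwise. After each sweep, add $\sum_{i(u)=i}w_u$ to $\lambda_i$. Let $\lambda_i'\in[n^2,n^2+n)$ be the first value of $\lambda_i$ that is at least $n^2$.
- **E2.** With $\gamma_i=(n^2+n-\lambda_i')/(8n)$, repeat $nN$ times
$$x\leftarrow x-\frac1N\sum_i\gamma_i\,(B_i(x)-h_i).$$
Count each full evaluation here as an evaluation $u$ with weight $w_u=1/N$, with $x_u$ the current point and $g_u=B_{i(u)}(x_u)-h_{i(u)}$.
- **E3.** For each evaluation $u$ of E1 and E2, let $\gamma_u$ be its stepsize and put $\omega_u=w_u\gamma_u$. By construction,
$$\sum_{i(u)=i}\omega_u=\beta/N\quad\text{for every }i. \tag{5}$$
Agent $i$ draws one of its points $x_u$ with probability $N\omega_u/\beta$, calls it $\tilde x_i$, and computes $\tilde g_i=B_i(\tilde x_i)-h_i$. All agents set
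$$h\leftarrow h+\kappa\,\Pi(\tilde g-2\tilde x). \tag{6}$$

We allot $n$ steps to E3 and to each repetition in E2. This suffices for $m$ queries followed by forwarding.

**The outer loop.** Let $\mathrm{Solve}(\mu,c)$ denote $\lceil8/(\beta\mu)\rceil$ epochs. Define $\zeta(z)=\big(z,\Pi(G_1z,\dots,G_Nz)\big)$, and compute $\xi_0=\zeta(x_0)$ in $n$ steps. For $j=1,2,\dots$, put $\mu_j=2^{-j}\mu_0$ and perform *run* $j$:

- **O1.** Apply $\mathrm{Solve}(\mu_j,x_0)$ to the state $\xi_{j-1}$. Store the result as $\xi_j$.
- **O2.** Start from $(x,h)=\xi_j$ and $(\mu,c)=(\mu_j,x_0)$. Repeat $j$ times: set $(\mu,c)\leftarrow(2\mu,(c+x)/2)$ and apply $\mathrm{Solve}(\mu,c)$. Call the final point $\bar x_j$.

The estimate $\hat x_k$ after $k$ steps is the last completed $\bar x_j$, with $\bar x_0=x_0$. It is known to every agent.

**Theorem 1.** *Under Assumption 1, $\hat x_k\to P_{Fix(F)}(x_0)$ strongly, almost surely. For all $k\ge1$,*
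$$\mathbb E\|\hat x_k-F(\hat x_k)\|\le C\,\frac WN\,\frac Rk\Big(1+\frac{k_0}k\Big), \tag{7}$$
*where $C$ is absolute and $k_0=m\mu_0^{-5/2}$ is bounded by a polynomial in $n$.*

**Proof.** See Appendix 7.1. ∎

**Remark 1.** Unlike [1], Theorem 1 needs no coordinator, no bound on $\|F_i(x)-x\|$ and no doubly stochastic weights. For $m=1$ we have $W=N$, so the leading term has the centralized order on every admissible network. On the other hand, D-QKM sends longer messages than D-BKM, and our bound on $k_0$ has high degree. Its purpose is to identify the optimal rate.

**Remark 2.** Several ingredients are adapted from earlier work. Independent block sampling comes from [11], and relaxation toward a delayed evaluation resembles [19]. Update (6) combines the control variate updates of SCAFFOLD [14] and ProxSkip [15]; the latter was extended to cocoercive operators in [13]. The prices follow the multiplicative weights rule [18], and O2 is recursive regularization [16,17]. The new part is the sweep. Its random keys keep each block choice independent of the point into which it is merged (Lemma 4), at the cost of only a constant factor in progress (Lemma 2).

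### 3.2 Lower bounds

Here each $\mathcal H_l$ is infinite-dimensional, although every hard instance uses only finitely many dimensions.

An *algorithm* chooses the query in slot $v$ as a measurable function of a shared random seed and the answers in the slots $u\prec v$. It may know the whole graph sequence, and its output after $k$ steps may depend on all answers. It is *coordinated* if all agents query the same block in each step, however that block is chosen. Its *worst-case residual* is the supremum of $\mathbb E\|\hat x_k-F(\hat x_k)\|$ over instances of (2) with $R\le1$. Let $\rho_k$ be the infimum of this quantity over all algorithms.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If the graph sequence has period $K$, then*
$$\liminf_{k\to\infty}k\rho_k\ge\frac14\Big(\frac WN-K+1\Big).$$

*(ii) If the graph sequence has period $K\le n$, then (7) remains true with $W/N$ replaced by $\liminf_k k\rho_k$.*

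*(iii) For every graph sequence and every $k\ge m$, each coordinated algorithm and each deterministic algorithm has worst-case residual at least $m/(16k)$.*

**Proof.** See Appendix 7.2. ∎

Thus, on **every** fixed strongly connected digraph,
$$\frac14\,\frac WN\le\liminf_{k\to\infty}k\rho_k\le\limsup_{k\to\infty}k\rho_k\le C\,\frac WN. \tag{8}$$
Equivalently, residual $\varepsilon R$ takes $\Theta(W/(N\varepsilon))$ steps as $\varepsilon\to0$. By (ii), D-QKM is also optimal up to an absolute factor on every periodic network, once $n$ is at least the period.

**Remark 3.** We hide coordinates by random orthonormal frames, as in the graph oracle bounds of [20]. A related gap between deterministic and randomized methods is known for finite-sum minimization [21]. The obstacle specific to (2) is that a hard operator must make partial information useless while losing almost no norm along a chain of length $1/\varepsilon$. Insertion sorting networks have both properties.

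### 3.3 The width of a network

For a fixed undirected graph, let $N_i(r)$ be the number of agents within distance $r$ of agent $i$, and set
$$\tau_i=\min\{r\in\{1,2,\dots\}: rN_i(r)\ge q\}.$$

**Theorem 3.** *(i) Under Assumptions 1 and 2,*
$$\frac WN\le\frac mN+132\sqrt{\frac{mQ}{\underline a}} .$$
*(ii) On every fixed connected undirected graph, $\frac12\sum_i\tau_i\le W\le8\sum_i\tau_i$.*

**Proof.** See Appendix 7.3. ∎

**Remark 4.** The closest network-dependent complexity result is that of Tyurin and Richtárik [12] for stochastic optimization. Their equilibrium times are analogous to the $\tau_i$, and also yield a square root on a line. For nonconvex problems with identical objectives, the *smallest* such time is optimal up to a logarithm. For different objectives, the diameter enters the leading term. For (2), the local operators are arbitrary, yet the answer is the *average* of the $\tau_i$. These numbers are also analogues of the facility location radii of Mettu and Plaxton, and the proof of (ii) adapts the greedy argument of [22,23].

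## 4. Applications

Theorem 1 applies to the three problems considered in [1], whenever they have a solution. In each case, it gives almost sure strong convergence to the solution nearest $x_0$, with rate (7) and no coordinator.

- **Distributed optimization.** Take $F_i=Id-\tau\nabla f_i$, where $f_i$ is convex with $(2/\tau)$-Lipschitz gradient. The gradients need not be bounded.
- **Shortest distance.** To minimize $\sum_i\operatorname{dist}^2(x,X_i)$, take $F_i=P_{X_i}$. The nonempty closed convex sets $X_i$ need not be compact.
- **Linear equations.** To solve $\sum_iR_ix=\sum_ir_i$, take $F_i(x)=x-\tau(R_ix-r_i)$ with $\tau>0$ and $\|Id-\tau R_i\|\le1$. The $R_i$ need not be symmetric.

The lower bounds concern general nonexpansive operators. We do not claim optimality within these subclasses.

## 5. Examples

**Example 1.** Theorem 3(ii) and (8) give the following orders for $m\ge2$. The implied constants may depend on the degree, expansion or dimension.

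| Network | Order of $k\rho_k$ for large $k$ |
|---|---|
| Complete graph or star | $1+m/N$ |
| Bounded-degree expander | $\log m+m/N$ |
| $D$-dimensional torus | $m^{1/(D+1)}+m/N$ |
| Ring or path | $\sqrt m+m/N$ |

With a coordinator, every entry becomes at least of order $m$.

**Example 2.** The square root in Theorem 3(i) is sharp jointly in $m$, $Q$ and $\underline a$. Take a directed path with $sg\ge4$ agents. Join its last agent back to its first by $s$ disjoint directed branches of $g$ new agents each, so that $N=2sg$. Give the edges of the first path weight $1/2$ and the other edges weight $\underline a=1/(2s)$, and put the remaining weight on the diagonal. Activate the edges only in every $Q$-th step, and let $m=2Qsg^2$.

Information needs more than $Qsg$ steps to pass between branches. Hence the slots of the branch agents in $Qsg$ consecutive steps form a thin set, and $W/N\ge Qsg/2$. Theorem 2(i) gives
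$$\liminf_kk\rho_k\ge \frac{Qsg}{16}=\frac1{32}\sqrt{mQ/\underline a}.$$
The term $m/N$ is necessary on every fixed graph, because $W\ge q$.

## 6. Conclusion

The width determines the optimal rate of distributed block-coordinate fixed point computation on every fixed strongly connected digraph, and bounds it from above on time-varying ones. The coordinator of [1] can be removed, and it must be removed to obtain any speedup beyond a constant factor. It remains open to find the shortest possible transient, the optimal rate under bandwidth limits, and the rate on random graphs without a uniform connectivity bound.

## 7. Appendix

### 7.1 Proof of Theorem 1

**Lemma 1.** *The levels (4) have the following properties.*

*(a) If $0\le\theta<L(v)$, then at least $q$ slots $u\prec v$ satisfy $L(u)\le\theta<\sigma(u)$.*

*(b) $|I|\sum_id_i\le W H_d(I)$.*

*(c) If $|I|\ge q$, then $H_d(I)\le2L(\infty)$.*

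**Proof.** (a) Choose a minimal $v'\preceq v$ with $L(v')>\theta$. It has $q$ predecessors with $\sigma(u)>\theta$, and minimality gives $L(u)\le\theta$ for each.

(b) The set $Z_\theta=\{u:L(u)\le\theta<\sigma(u)\}$ is thin, since a slot with $q$ predecessors in it has level above $\theta$. Integrate $|Z_\theta|\le W$ over $[0,H_d(I)]$.

(c) Levels are nondecreasing along $\prec$, so $H_d(I)\le L(\infty)+\max_id_i$. An agent with the largest price owns at least $q$ slots, so $L(\infty)\ge\max_id_i$. ∎

Define
$$W_n=\sup\Big\{\frac{n\sum_id_i}{H_d(I)}:\ |I|=n,\ d\ge0,\ d\ne0\Big\},\qquad\Lambda=\frac{W_n}N. \tag{9}$$
Lemma 1(b) gives $W_n\le W$. For $d_i\equiv1$ we have $H_d(I)\le n$, so $W_n\ge N$. We prove (7) with $\Lambda$ in place of $W/N$.

**Lemma 2.** *In a sweep with given prices, $\mathbb E\sum_uw_ud_{i(u)}\ge n\sum_id_i/(6W_n)$, where the expectation is over the keys.*

**Proof.** Give each slot an independent coin $\chi_u\in\{0,1\}$ with $\mathbb P(\chi_u=1)=1/m$. Start at $\infty$. From $v$, move to the slot with the largest key among those with $u\prec v$, $\theta_u\le L(v)$ and $\chi_u=1$. Stop if there is none. Since $L(u)<\theta_u$, scanning keys downward examines each coin at most once. This walk is therefore the Markov chain that defines the weights.

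Let $X$ be the sum of $d_{i(u)}$ over the visited slots. We must bound $\mathbb EX$ from below.

Say that a move from $v$ to $u$ *scans* the interval $(\theta_u,L(v))$, and that stopping at $v$ scans $(0,L(v))$. These intervals are disjoint. Their union $\mathcal C$ has length $|\mathcal C|\ge L(\infty)-X$, because the gaps are the intervals $[L(u),\theta_u]$ of visited slots. Let $\mathcal C_u$ be the part of $(L(u),\sigma(u))$ that is scanned from nodes $v\succ u$. Lemma 1(a) gives
$$\sum_u|\mathcal C_u|\ge q|\mathcal C|.$$

Fix $u$, and define $\mathcal C_u^0$ in the same way for the walk with $\chi_u$ forced to be zero. This set is independent of $(\theta_u,\chi_u)$. The two walks agree until the original one moves to $u$, after which it scans only below $L(u)$. Hence $\mathcal C_u\subset\mathcal C_u^0$. Moreover, up to a null event, $u$ is visited exactly when $\chi_u=1$ and $\theta_u\in\mathcal C^0_u$. Thus
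$$d_{i(u)}\,\mathbb P(u\text{ is visited})=\frac1m\mathbb E|\mathcal C_u^0|\ge\frac1m\mathbb E|\mathcal C_u| .$$
Summing over $u$ gives $\mathbb EX\ge\frac12\mathbb E|\mathcal C|\ge\frac12(L(\infty)-\mathbb EX)$. So $\mathbb EX\ge L(\infty)/3\ge H_d(I)/6$ by Lemma 1(c), and (9) finishes the proof. ∎

**Lemma 3.** *The duration of $\mathrm{Solve}(\mu,c)$ has $L^3$ norm at most $C\Lambda/\mu$.*

**Proof.** In E1, put $\Phi=\sum_ie^{-\lambda_i/n}$. A sweep adds at most $n$ to each load, and $e^{-t}\le1-t/2$ on $[0,1]$. Conditionally on the past, Lemma 2 gives
$$\mathbb E\Phi^+\le\Phi-\frac1{2n}\mathbb E\sum_uw_ud_{i(u)}\le\Big(1-\frac1{12W_n}\Big)\Phi .$$
As long as E1 continues, $\Phi>e^{-n}$. The number $S$ of sweeps therefore satisfies $\mathbb P(S>s)\le Ne^{n-s/(12W_n)}$, so $\|S\|_{L^3}\le CnW_n$.

An epoch lasts $2nS+n(nN+1)$ steps, which has $L^3$ norm at most $Cn^2W_n\le C\beta\Lambda$. There are at most $9/(\beta\mu)$ epochs, and Minkowski's inequality applies. ∎

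Generate the keys from independent uniform variables assigned to all slots in advance. These variables and the graphs determine all prices, keys, stepsizes, weights and durations. Until the last step of the proof, expectations are conditional on these variables. In Lemmas 4 and 5 we also condition on the history before the sweep or epoch.

**Lemma 4.** *For a sweep starting at $x$ and any fixed $z\in\mathcal H$,*
$$\mathbb E\|x_\infty-z\|^2\le\|x-z\|^2+\sum_u\omega_u\,\mathbb E\Big[-2\langle g_u,x_u-z\rangle+\tfrac14\|g_u\|^2\Big]. \tag{10}$$

**Proof.** By induction, $x_u$ depends only on block choices whose keys are at most $L(u)$, and $L(u)<\theta_u$. In S2, the running point $y$ just before $u$ is processed also depends only on choices with keys below $\theta_u$. So $l_u$ is independent of $(y,x_u)$.

The next running point is
$$y'=\Big(1-\frac1m\Big)y+\frac1m(x_u-\gamma_ug_u)-\gamma_u\Big(P_{l_u}g_u-\frac1mg_u\Big).$$
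Given $(y,x_u)$, the last term has mean zero and second moment at most $\gamma_u^2\|g_u\|^2/m$. By convexity,
$$\mathbb E\|y'-z\|^2\le\Big(1-\frac1m\Big)\mathbb E\|y-z\|^2+\frac1m\mathbb E\big[\|x_u-z\|^2+a_u\big],$$
where $a_u=-2\gamma_u\langle g_u,x_u-z\rangle+2\gamma_u^2\|g_u\|^2$. Consequently,
$$\mathbb E\|x_v-z\|^2\le p_{v0}\|x-z\|^2+\sum_up_{vu}\,\mathbb E\big[\|x_u-z\|^2+a_u\big].$$
Unroll this recursion from $v=\infty$ and use $\gamma_u\le1/8$. ∎

By convexity, (10) also holds for each repetition in E2. Define
$$\|(x,h)\|_*^2=\|x\|^2+\mu_0^{-1}\|h\|_N^2 .$$

**Lemma 5.** *Let $z=z(\mu,c)$ with $0<\mu\le\mu_0$. An epoch taking $(x,h)$ to $(x^+,h^+)$ satisfies*
$$\mathbb E\|(x^+,h^+)-\zeta(z)\|_*^2\le(1-\beta\mu/2)\,\|(x,h)-\zeta(z)\|_*^2 .$$
*In particular, $\mathrm{Solve}(\mu,c)$ divides the root mean square distance to $\zeta(z)$ by at least $6$.*

**Proof.** Since $B_i(z)=G_iz-Gz$, the error in $h$ is $\epsilon_i=h_i-B_i(z)$, and $\sum_i\epsilon_i=0$. Put $\Delta_i=B_i(\tilde x_i)-B_i(z)=\tilde g_i+\epsilon_i$, and
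$$D=\mathbb E\langle\Delta,\tilde x-z\rangle_N,\qquad\Gamma=\mathbb E\|\tilde g\|_N^2,\qquad V=\mathbb E\|\tilde x-x\|_N^2 .$$
Note that $\beta\ge3/4$ and $\mu\le1/2$. From (1) we obtain
$$\mathbb E\|\Delta\|_N^2\le2D,\qquad D\ge\mu\,\mathbb E\|\tilde x-z\|_N^2\ge\frac\mu2\|x-z\|^2-\mu V. \tag{11}$$

*Drift.* Let $\hat g_u=mP_{l_u}g_u$ in E1 and $\hat g_u=g_u$ in E2. Then $\mathbb E\|\hat g_u\|^2\le m\,\mathbb E\|g_u\|^2$. For every evaluation $v$ of the epoch,
$$x_v-x=-\sum_uw_{vu}\gamma_u\hat g_u .$$
Here $w_{vu}=w_u$ if $u$ belongs to an earlier sweep or repetition. If $u\prec v$ lie in the same sweep, $w_{vu}$ is the probability that the chain started at $v$ visits $u$. Otherwise $w_{vu}=0$.

The chain visits at most $n$ slots, and within a sweep $w_vw_{vu}$ is the probability of visiting both $v$ and $u$. Together with (5), this gives
$$\sum_uw_{vu}\gamma_u\le\beta+\frac n8\le2\beta,\qquad\sum_v\omega_vw_{vu}\le\Big(\beta+\frac n8\Big)w_u\le2\beta w_u .$$
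By Cauchy–Schwarz,
$$\beta V=\sum_v\omega_v\mathbb E\|x_v-x\|^2\le4m\beta^2\sum_u\omega_u\mathbb E\|g_u\|^2=4m\beta^3\Gamma. \tag{12}$$

*Contraction.* Sum (10) over the epoch and use $\langle\epsilon,z\rangle_N=0$:
$$\mathbb E\|x^+-z\|^2\le\|x-z\|^2-2\beta D+2\beta\,\mathbb E\langle\epsilon,\tilde x\rangle_N+\frac\beta4\Gamma .$$
Next expand (6), using $\Pi\tilde x=\Pi(\tilde x-x)$ and $2\langle\epsilon,\tilde g\rangle_N=\|\Delta\|_N^2-\|\epsilon\|_N^2-\|\tilde g\|_N^2$. With (11), this yields
$$\mathbb E\|\epsilon^+\|_N^2\le\|\epsilon\|_N^2+\kappa\big(2D-\|\epsilon\|_N^2-\Gamma\big)-4\kappa\,\mathbb E\langle\epsilon,\tilde x\rangle_N+2\kappa^2(\Gamma+4V).$$
Multiply this by $\mu_0^{-1}=\beta/(2\kappa)$ and add it to the preceding inequality. The terms $\langle\epsilon,\tilde x\rangle_N$ cancel. By (11), the expected change in squared distance is at most
$$-\frac{\beta\mu}2\|x-z\|^2-\frac\beta2\|\epsilon\|_N^2-\beta\Big[\Big(\frac14-\kappa\Big)\Gamma-(4\kappa+\mu)V\Big].$$
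We have $\kappa=1/(200m\beta^2)<0.01$ and $\mu\le3\kappa$. By (12), $(4\kappa+\mu)V\le0.14\,\Gamma$, so the bracket is nonnegative. The first claim follows from $\mu\le\mu_0$, and the second from $e^{-4}<1/36$. ∎

*Proof of Theorem 1.* By (1), for all $z,z'$ and all $\mu\in(0,\mu_0]$,
$$\|\zeta(z')-\zeta(z)\|_*^2\le\|z'-z\|^2+\mu^{-1}\langle Gz'-Gz,z'-z\rangle. \tag{13}$$

*Step O1.* Let $z_j=z(\mu_j,x_0)$ and $b_j=z_j-x_0$. Then $Gz_j=-\mu_jb_j$ and $\|b_j\|\le R$. Inequality (13) with $\mu=\mu_j$ gives
$$\delta_j^2:=\|\zeta(z_j)-\zeta(z_{j-1})\|_*^2\le\langle b_{j-1},b_j-b_{j-1}\rangle\le\tfrac12\big(\|b_j\|^2-\|b_{j-1}\|^2\big).$$
Hence $\sum_j\delta_j^2\le R^2/2$. Put $e_j^2=\mathbb E\|\xi_j-\zeta(z_j)\|_*^2$. Then $e_0\le R\sqrt{2/\mu_0}$, and Lemma 5 gives $e_j\le(e_{j-1}+\delta_j)/6$. Therefore
$$e_j\le6^{-j}R\sqrt{2/\mu_0}+R/5,\qquad\sum_je_j^2<\infty. \tag{14}$$

*Step O2.* Consider one change $(\mu,c)\to(2\mu,(c+x)/2)$, and let $z,z'$ be the old and new zeros. Their defining equations give
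$$Gz'-Gz=\mu(x-z)-2\mu(z'-z).$$
By (13),
$$\|\zeta(z')-\zeta(z)\|_*^2\le\langle x-z,z'-z\rangle-\|z'-z\|^2\le\tfrac14\|x-z\|^2 .$$
In particular, $\|z'-z\|\le\frac12\|x-z\|$ and $\|Gz'-Gz\|\le2\mu\|x-z\|$.

So the change multiplies the distance from the state to its target by at most $3/2$, and the next call divides it by at least $6$ in root mean square. After $s$ repetitions, the root mean square error is at most $4^{-s}e_j$, while $\mu=2^s\mu_j$. Summing the changes in $z$ and in $Gz$ gives, for $j\ge1$,
$$\mathbb E\|\bar x_j-z_j\|^2\le e_j^2,\qquad\mathbb E\|G\bar x_j\|\le\mu_j(R+4e_j)+4^{-j}e_j .$$
By (14), $\bar x_j-z_j\to0$ almost surely. Since $z_j\to P_{Fix(F)}(x_0)$ and every run ends almost surely, strong convergence follows. Also by (14),
$$\mathbb E\|G\bar x_j\|\le CR\big(\mu_02^{-j}+\mu_0^{-1/2}4^{-j}\big), \tag{15}$$
and this holds for $j=0$ as well.

*Timing.* We now average over the keys. By Lemma 3, the completion time of run $j+1$ has $L^3$ norm at most $C\Lambda2^j/\mu_0$. Let $J$ be the number of runs completed after $k$ steps. Markov's inequality gives
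$$\mathbb P(J=j)\le\min\{1,(2^ja)^3\},\qquad a=\frac{C\Lambda}{\mu_0k}.$$
Summing geometric series, $\mathbb E2^{-J}\le4a$ and $\mathbb E4^{-J}\le4a^2$. The variable $J$ is determined by the variables on which (15) is conditioned. Hence
$$\mathbb E\|G\hat x_k\|\le CR\Big(\frac\Lambda k+\frac{\Lambda^2}{\mu_0^{5/2}k^2}\Big).$$
Since $Id-F=2G$ and $\Lambda\le W/N\le m$, this proves (7). ∎

### 7.2 Proof of Theorem 2

Define the *insertion map* on $\mathbb R^M$ by
$$\mathsf{Ins}(y)_t=\max\big\{y_t,\ \min\{1,y_1,\dots,y_{t-1}\}\big\}.$$

**Lemma 6.** *The map $\mathsf{Ins}$ is nonexpansive and preserves $[0,1]^M$. Suppose $y\in[0,1]^M$ has at least $D$ zero coordinates. Then the iterate $\mathsf{Ins}^D$ adds exactly the first $D$ of them to the support, and it increases the sum of the coordinates by $D$.*

**Proof.** Start with a carry $c=1$. For $t=1,\dots,M$, replace $(y_t,c)$ by $(\max\{y_t,c\},\min\{y_t,c\})$, and finally discard the carry. This computes $\mathsf{Ins}$. Each replacement folds the plane along its diagonal, so it is nonexpansive and preserves the sum.

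If $y\in[0,1]^M$ has a zero, the carry is positive until the first zero, is deposited there, and is zero afterwards. This proves the case $D=1$, and iteration gives the rest. ∎

**Lemma 7.** *Let $d\ne0$ be nonnegative integer prices with mean $\bar d$. Let $L$ be any nonnegative integer function on the slots of the first $k$ steps, and put $\sigma(u)=L(u)+d_{i(u)}$ and $H=\max_u\sigma(u)$. Suppose that, whatever answers an algorithm receives,*
$$\text{for each $v$, the slots $u\prec v$ with $\sigma(u)>L(v)$ query fewer than $q$ distinct blocks.} \tag{16}$$
*Then its worst-case residual is at least $\bar d/(4H)$.*

**Proof.** Put $M=2Hm$. By translation and scaling, we may take $x_0=0$, allow $R\le\sqrt M$, and divide the residual by $\sqrt M$.

*The instance.* Index the coordinates of $\mathbb R^M$ by $t=(r,l)\in[2H]\times[m]$, ordered row by row, where $r$ is the row. Independently for each $l$, let $(e_{(r,l)})_{r}$ be a uniformly random orthonormal frame in a fixed $p$-dimensional subspace of $\mathcal H_l$. Put $Uy=\sum_ty_te_t$.

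Let $\mathbb B$ be the ball of radius $2\sqrt M$ about $0$. For $\delta>0$, let $\psi(s)=\min\{1,(s-\delta)_+\}$ act coordinatewise. Define
$$F_i(x)=U\,\mathsf{Ins}^{qd_i}\big(\psi(U^*P_{\mathbb B}x)\big). \tag{17}$$
Each $F_i$ is nonexpansive and maps into the compact convex set $U[0,1]^M$. By Brouwer's theorem, $F$ has a fixed point of norm at most $\sqrt M$.

*An ideal execution.* Let $(x_v,l_v)$ be the query in slot $v$, and let $x_\infty$ be the output. For each slot $v$ and for $v=\infty$, set
$$\mathcal K(v)=\{(r,l_u):u\prec v,\ r\le\sigma(u)\}.$$
In the ideal execution, the query in $v$ is answered by (17), except that the coordinates of $\psi(U^*P_{\mathbb B}x_v)$ outside $\mathcal K(v)$ are first set to zero.

By (16), every row $r>L(v)$ has at least $m-q+1\ge q$ coordinates outside $\mathcal K(v)$. The rows up to $\sigma(v)$ therefore contain at least $qd_{i(v)}$ zeros. By Lemma 6, the answer in $v$ involves only those $e_t$ with $t\in\mathcal K(v)$, or with $t=(r,l_v)$ and $r\le\sigma(v)$. All these indices belong to $\mathcal K(v')$ for each $v'\succ v$.

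It follows by induction that, if $t\notin\mathcal K(v)$, changing $e_t$ alone changes no query or answer in any slot $u\prec v$. So the event $\{t\notin\mathcal K(v)\}$, and the point $x_v$ on that event, are determined by the seed and the other frame vectors. Given these, $e_t$ is uniform on the unit sphere of a space of dimension $p-2H+1$. Chebyshev's inequality gives
$$\mathbb P\big(t\notin\mathcal K(v),\ |\langle e_t,P_{\mathbb B}x_v\rangle|>\delta\big)\le\frac{4M}{\delta^2(p-2H+1)} .$$
With probability tending to one as $p\to\infty$, none of these finitely many events occurs. In that case the ideal and real executions coincide, and $\psi(U^*P_{\mathbb B}x_\infty)$ vanishes on the last $H$ rows.

*The residual.* Work on this event and write $x=x_\infty$. If $x\notin\mathbb B$, then $\|F(x)-x\|\ge\sqrt M$, which suffices because $\bar d\le H$.

Otherwise, put $y=U^*x$ and $f=U^*(F(x)-x)$. The vector $\psi(y)$ has at least $Hm\ge qd_i$ zeros for every $i$. Lemma 6 gives
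$$\sum_tf_t=q\bar d+\sum_t(\psi(y_t)-y_t)\ge q\bar d-M\delta-\sum_t(y_t-1)_+ .$$
Since $f_t\le1-y_t$, we have $(y_t-1)_+\le(-f_t)_+$. Hence $\sqrt M\|f\|\ge\sum_t(f_t)_+\ge q\bar d-M\delta$, and
$$\frac{\|F(x)-x\|}{\sqrt M}\ge\frac{q\bar d}M-\delta\ge\frac{\bar d}{4H}-\delta. \tag{18}$$
The worst case is at least the average over frames. Let $p\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 2(i).* Extend the graphs periodically to all integer times. Let $Z$ be a thin set of size $W$, of which agent $i$ owns $s_i$ slots. Let $t_i$ be the first time at which a slot of agent $i$ has at least $q$ predecessors in $Z$. It is finite by (3), since $W\ge q$. All slots of agent $i$ in $Z$ occur before $t_i$.

Move these slots later to form $Z'=\{(i,t):t_i-s_i\le t<t_i\}$. Moving slots later cannot increase a predecessor count. So every $(j,t)$ with $t<t_j$ has fewer than $q$ predecessors in $Z'$.

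Put $d_i=\lfloor s_i/K\rfloor$ and $\ell(i,t)=\lfloor(t-t_i)/K\rfloor$. We claim that each $v$ has fewer than $q$ predecessors $u$ with $\ell(u)+d_{i(u)}>\ell(v)$. By periodicity, assume $\ell(v)=-1$. A predecessor $u=(i,t)$ has $t<t_i$, since otherwise $v$ would have $q$ predecessors in $Z$. If also $\ell(u)+d_i\ge0$, then $t\ge t_i-Kd_i\ge t_i-s_i$, so $u\in Z'$. This proves the claim.

Thus (16) holds for every algorithm, with $L$ equal to $\ell$ plus a constant that makes it nonnegative at positive times. Here $H=k/K+O(1)$ and $K\bar d\ge W/N-K+1$. If $d=0$, the assertion is trivial. Otherwise it follows from Lemma 7.

*Proof of (ii).* The levels (4) satisfy (16) for every algorithm. Hence
$$\rho_k\ge\frac{\bar d}{4H_d([k])}$$
for integer prices. By homogeneity and continuity, it holds for all nonzero $d\ge0$.

The quantity $H_d$ is nondecreasing in the window. For adjacent windows $I_1,I_2$, induction in (4) shows that prepending $I_1$ raises each level in $I_2$ by at most $H_d(I_1)$. So $H_d$ is subadditive.

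Any window $I$ of length $n$ contains a window of length $K\lfloor n/K\rfloor\ge n/2$. Its translates by multiples of its length carry the same graphs, so $H_d([k])\le(2k/n+2)H_d(I)$. Taking the supremum in (9) gives $\liminf_kk\rho_k\ge\Lambda/8$. Appendix 7.1 proved (7) with $\Lambda$ in place of $W/N$, so (ii) follows.

*Proof of (iii).* For a coordinated algorithm, take $d_i=1$ and $L(i,t)=\lfloor(t-1)/q\rfloor$. The slots in (16) lie in at most $q-1$ steps, so they query at most $q-1$ blocks. Since $H=\lceil k/q\rceil\le4k/m$, Lemma 7 gives the bound. This covers all algorithms when $m=1$.

Now let $m\ge2$ and let the algorithm be deterministic. Split the $k$ steps into $H=\lceil k/(m-q)\rceil$ phases of at most $m-q$ steps. Use (17) with $H+1$ rows, $M=m(H+1)$, $\delta=0$ and $d_i=1$, with one change. Agent $i$ applies $\mathsf{Ins}^q$ only to the coordinates in a set $X_i$, and leaves the others unchanged. The set $X_i$ has $q$ elements in each row.

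We construct the instance as the algorithm runs. During phase $r$, answer each query using the inputs and outputs in rows $1,\dots,r-1$ only. This is well defined because each output of $\mathsf{Ins}$ depends only on the inputs up to its own position. At the end of the phase, choose the frame vectors of row $r$ orthogonal to all queries so far. Let row $r$ of $X_i$ consist of $q$ blocks that agent $i$ did not query in this phase. Finally, choose the frame vectors of row $H+1$ orthogonal to all queries and to the output, and complete each $X_i$ arbitrarily.

For a query of phase $r$, the true input vanishes on all rows from $r$ onward. By Lemma 6, the only nonzero outputs in these rows lie in row $r$ of $X_i$, which avoids the queried block. So all answers agree with the final instance.

At the output, each $X_i$ contains at least $q$ zeros. The calculation leading to (18) gives normalized residual at least $q/M\ge1/(2(H+1))$. Since $m-q\ge m/3$ and $k\ge m$, we have $H+1\le5k/m$. The residual is therefore at least $m/(10k)$. ∎

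### 7.3 Proof of Theorem 3

*Proof of (i).* Put $\eta=\sqrt{mQ/\underline a}$. If $\eta\ge m$, use $W\le qN$. Otherwise, let $b=\lceil\eta\rceil$ and $s=\lceil8m/b\rceil$. Then $Q\le b\le\min\{m,2\eta\}$ and $s\le9m/b$.

Let $Z$ be a thin set of size $W$. Mark its members independently with probability $1/(4q)$. Call a slot *informed* if it has a marked predecessor. The sets $Y_k=\{i:(i,k)\text{ is informed}\}$ increase with $k$.

Form an undirected graph on the slots. Join $(i,k)$ to $(i,k+1)$, and join $(i,k)$ to $(j,k)$ whenever $(i,j)\in\mathcal E_k$. Call an edge *cut* if exactly one of its ends is informed.

*There are few cut edges.* At most $N$ edges of the first kind are cut. In step $k$, the total weight leaving $Y_k$ is at most $|Y_{k+1}\setminus Y_k|$, because every receiver becomes informed and has incoming weight at most one. By double stochasticity, the same weight enters $Y_k$. So at most $2|Y_{k+1}\setminus Y_k|/\underline a$ edges of the second kind are cut in step $k$. In total, at most $3N/\underline a$ edges are cut.

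*A large thin set forces many cut edges.* Partition time into windows $J$ of $Q$ steps. Call an agent *mature* in $J$ if it owns at least $b$ slots of $Z$ before $J$ and at least one after $J$. Let $M_J$ be the number of mature agents.

Since $Z$ is thin, the first slot in $J$ of a mature agent is informed with probability less than $1/4$. Any $s$ mature agents own at least $8q$ slots of $Z$ before $J$. So at least one of their first slots in $J$ is informed with probability at least $1-e^{-2}$. With probability above $1/2$, these $s$ first slots include both an informed and an uninformed one.

By Assumption 1, the slots of $J$ induce a connected graph. Take a closed walk that traverses each edge of a spanning tree twice. It contains $\lfloor M_J/s\rfloor$ nonoverlapping pieces, each passing through the first slots of $s$ distinct mature agents. Each piece contains a cut edge with probability at least $1/2$. The expected number of cut edges within $J$ is thus at least $\frac14\lfloor M_J/s\rfloor$, and
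$$\sum_J\lfloor M_J/s\rfloor\le12N/\underline a. \tag{19}$$

*Counting.* Remove $q$ earliest slots from $Z$. By (3) and thinness, the rest lie within $NQ$ consecutive steps, hence in at most $2N$ windows. Each agent has at most $b+2Q\le3b$ slots of $Z$ in windows where it is not mature. By (19),
$$W\le q+3bN+Qs\Big(\frac{12N}{\underline a}+2N\Big)\le m+6\eta N+126\,\frac{NmQ}{b\,\underline a}\le m+132\,\eta N .$$

*Proof of (ii).* For the lower bound, let
$$Z=\{(i,k):q-\lceil\tau_i/2\rceil<k\le q\}.$$
Fix $j$, and for an agent $i$ put $D=\max\{1,\operatorname{dist}(i,j)\}$. Inclusion of balls gives $\tau_i\le\tau_j+D$. The number of predecessors of $(j,q)$ in $Z$ owned by $i$ is
$$\big(\lceil\tau_i/2\rceil-D\big)_+\le\tfrac12(\tau_j+1-D)_+ .$$
If this number is positive, then $D\le\tau_j-1$ and the number is at most $\tau_j-1$. So $(j,q)$ has at most $(\tau_j-1)N_j(\tau_j-1)<q$ predecessors in $Z$. Earlier slots of $j$ have no more. Hence $Z$ is thin, and $W\ge\frac12\sum_i\tau_i$.

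For the upper bound, process the agents in nondecreasing order of $\tau_i$. Make $i$ a *center* unless an earlier center lies within distance $3\tau_i$. Let $\mathcal S$ be the set of centers. The balls of radius $\tau_j$ about the centers $j$ are disjoint.

Every agent $i$ in the ball of a center $j$ has $\tau_i\ge2\tau_j/3$. Otherwise $i$ was processed before $j$, and some center earlier than $j$ would lie within distance $3\tau_i+\tau_j<3\tau_j$ of $j$. Therefore
$$q|\mathcal S|\le\sum_{j\in\mathcal S}\tau_jN_j(\tau_j)\le\frac32\sum_i\tau_i .$$

Let $Z$ be a thin set of size $W$, and assign each agent $i$ to a center $j$ within distance $3\tau_i$. Let $t_j$ be the first time at which a slot of $j$ has at least $q$ predecessors in $Z$. Agent $i$ has no slot of $Z$ at times $t\ge t_j+3\tau_i$. Its slots at times $t<t_j-3\tau_i$ precede $(j,t_j-1)$, and fewer than $q$ members of $Z$ do so for each center. This leaves at most $6\tau_i$ times for agent $i$. Hence
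$$W\le q|\mathcal S|+6\sum_i\tau_i\le8\sum_i\tau_i .\qquad∎$$
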